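\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Learning from Arbitrary Label Constraints:\\ A Minimax Characterization of Weak Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuple counts, label proportions, similarity pairs and logical rules all tell the learner that the hidden labels of its $N$ instances lie in a known set $C$. We determine the minimax excess risk of agnostic $K$-class learning for \emph{every} such set, up to a factor $O(K^3\log^2(KN))$. Instances are drawn independently given their labels. Nothing is assumed about $C$ or about the class-conditional distributions. The risk is governed by two quantities that depend only on the constraint. The first is the signal level at which a noisy copy of the labels is $d$ nats away from fair coin flips, where $d$ is the VC dimension. The second is the precision with which two fixed classifiers can be compared. For fixed $K$, the first term is sharp up to a constant when $d\ge\log N$ and no class is rare. Our learner needs no unbiased risk estimator. It uses the constraint to find linear relations among the class-conditional errors of the hypotheses. As consequences, every scheme of $T$ independent tuples has rate $(d/T)^{1/(2a)}+T^{-\beta}$ up to logarithms, with an explicit order $a$, and any $r$ linearly independent binary counts make the first term $O((d/r)^{1/4})$, however the tuples overlap.
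\end{abstract}

\section{Introduction}
Instance labels are expensive, and weakly supervised learning replaces them with cheaper statements about groups of instances. The usual analysis treats one kind of statement at a time. It writes the observable marginals as mixtures of the class-conditionals, inverts the resulting linear system, and obtains an unbiased risk estimator (URE) \cite{bao,lu,rooyen}.

Zhang, Li, Hua and Yang \cite{source} do this for $n$-tuples with exactly $m$ positives (NTMP). They add an unlabeled pool of known prior $\pi$ and prove an excess-risk bound proportional to $|\pi-\alpha|^{-1}$, where $\alpha=m/n$. They leave open how to use the structure inside a tuple, and how to handle several classes, hierarchical counts and uncertain counts. In these cases the linear system can be singular although the labels are tightly constrained, and the data need not split into independent tuples. We therefore ask the general question: \emph{given any piece of information about the labels, how well can a classifier be learned?}

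We model the information as a set $C$ of admissible label vectors. The size of $C$ does not answer the question. One bit per tuple gives the rate $(d/T)^{1/2}$ when it is a label, and no better than $(d/T)^{1/(2n)}$ when it is the parity of the $n$ labels. What matters is how much of the constraint remains visible after the labels pass through heavy noise.

\paragraph{Our contributions}
\begin{itemize}
\item \emph{The minimax risk for every constraint.} Theorem~\ref{thm:main} gives upper and lower bounds in terms of two quantities, $\eps_C(d)$ and $\omega_C$, both defined by convex programs. The constants are absolute, so the bounds are uniform in tuple length and overlap.
\item \emph{A learner without risk rewriting.} The optimizer of the first program gives a test of whether a function has mean zero in every class. This one test reduces any VC class to a list whose length is bounded independently of $d$.
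\item \emph{Random supervision.} At high confidence, every mechanism that depends on the instances only through their labels reduces to a constraint set (Theorem~\ref{thm:random}).
\item \emph{Explicit rates.} We treat overlapping counts, all schemes of independent tuples, multiclass counts and inexact counts.
\end{itemize}

Section~\ref{sec:prelim} gives background. Section~\ref{sec:method} presents the model, the learner and the main theorems. Section~\ref{sec:app} applies them, and Section~\ref{sec:concl} concludes. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Supervised Learning}
Let $p_1,\dots,p_K$ be class-conditional distributions on a space $\mathcal X$, and let $\pi$ be a class prior. The risk of $g:\mathcal X\to[K]$ is
\[
\risk(g)=\sum_{k=1}^K\pi_k\,p_k(g\ne k).
\]
A class $\G$ has \emph{dimension at most $d$} if, for each $k$, the family $\{g^{-1}(k):g\in\G\}$ has VC dimension at most $d$. For $K=2$ this is the usual VC dimension. We take $\G$ countable to avoid questions of measurability. For bounded $f:\mathcal X\to\R$ and $v\in\R^K$, put
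\[
v(f)=(\E_{p_1}f,\dots,\E_{p_K}f),\qquad \|v\|_\pi=\max_{k,l}\,(\pi_kv_k-\pi_lv_l).
\]
This is a seminorm, and $\|v\|_\pi\le\|v\|_\infty$. Logarithms are natural. The letter $A$ denotes an absolute constant that may change from line to line. Table~\ref{tab} collects the notation.

\subsection{Related Work}
\paragraph{Risk rewriting}
UREs are known for similar pairs \cite{bao}, two unlabeled sets \cite{lu}, invertible label corruptions \cite{rooyen}, bags with differing proportions \cite{scott} and NTMP \cite{source}. All of them need an invertible linear system.

\paragraph{Learning from label proportions}
Near-optimal rates are known for disjoint bags of i.i.d.\ examples \cite{applebaum,busa,li}. For fixed counts, Brahmbhatt, Saket and Raghuveer \cite{brahmbhatt} use within-bag covariances to learn Gaussian halfspaces. Higher-order information in bags also appears in \cite{ma,oliveira}.

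\paragraph{General supervision}
Two works are closest in scope. Wang, Tsamoura and Roth \cite{wang} characterize realizable learnability when a known function of the labels of each i.i.d.\ tuple is observed. Chen, Gentile, Kaplan and Koren \cite{chen} hide the matching between instances and labels in a bipartite graph. They prove an agnostic upper bound for every graph, and nearly matching lower bounds for particular families of graphs. We know of no earlier two-sided agnostic bound that holds for each label constraint.

\paragraph{Techniques}
Our test is built from an information projection \cite{csiszar}, as growth-optimal e-variables are \cite{grunwald}. Lemma~\ref{lem:reverse} is a variant of reverse hypercontractivity \cite{mossel}, which was applied to hypothesis testing in \cite{liu}. Lemma~\ref{lem:erasure} is a known comparison of noise with erasure \cite{polyanskiy,samorodnitsky}, and \eqref{eq:subadd} is an entropy inequality of the type in \cite{carlen}. We also use barycentric spanners \cite{awerbuch}, chaining, tournaments \cite{devroye}, and the lower-bound methods of Assouad and Le Cam. The order $a$ below is an analogue of distribution complexity for planted constraint satisfaction \cite{feldman}. Two-term rates and the exponent $1/(4K-2)$ are familiar from finite mixtures \cite{doss,heinrich,wuyang}.

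\begin{table}[t]
\centering
\caption{Main symbols.}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$C\subseteq[K]^N$ & admissible label vectors\\
$N_k(y)$ & number of entries of $y$ equal to $k$\\
$\tau$ & least nonzero value of $N_k(y)/N$ over $y\in C$, $k\in[K]$\\
$U$ & uniform distribution on $\{\pm1\}^N$\\
$I_C(\eps)$, $\eps_C(t)$ & noisy information and detection radius\\
$\omega_C$ & comparison radius\\
$\M(C,d)$ & minimax excess risk\\
\hline
\end{tabular}
\end{table}

\section{Minimax Learning Method}\label{sec:method}
\subsection{Data Generation}
Fix $K,N\ge2$ and a nonempty set $C\subseteq[K]^N$. For an unknown $y\in C$, the instances $x_i\sim p_{y_i}$ are drawn independently. The learner sees $x_1,\dots,x_N$, knows $C$, and returns a possibly random $\hat g\in\G$. The prior in the risk may be any given function $\pi=\pi(y)$, such as a constant or the unknown class frequencies of $y$. Define
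\[
\M(C,d)=\sup_{\mathcal X,\ \dim\G\le d}\ \inf_{\hat g}\ \sup_{y\in C,\ p_1,\dots,p_K}\E\Big[\risk(\hat g)-\inf_{g\in\G}\risk(g)\Big].
\]
For NTMP, $C$ consists of the vectors with $m$ positives in each block of $n$ coordinates. Other choices describe overlapping bags, multiple-instance labels, similarity graphs, partial labels or logical rules. Several sources of supervision, including ordinary labels, are combined by intersecting their sets.

\subsection{Two Measures of Supervision}
\paragraph{Detection}
Let $B_{y,v}$ be the law of independent signs $Z_1,\dots,Z_N$ with $\E Z_i=v_{y_i}$. This is a noisy copy of the labels. For $k\ne l$, let $\mathcal P_{kl}(\eps)$ be the convex hull of
\[
\big\{B_{y,v}:\ y\in C,\ v\in[-\tfrac12,\tfrac12]^K,\ \pi_k(y)v_k-\pi_l(y)v_l\ge\eps\big\}.
\]
It is compact. With $\min\emptyset=\infty$, define the \emph{noisy information} and the \emph{detection radius} by
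\begin{equation}\label{eq:I}
I_C(\eps)=\min_{k\ne l}\ \min_{P\in\mathcal P_{kl}(\eps)}\KL(P\|U),\qquad
\eps_C(t)=\sup\{\eps>0:I_C(\eps)\le t\}.
\end{equation}
The function $I_C$ is nondecreasing, and $\eps_C\le1/2$.

\begin{lemma}[Scaling]\label{lem:scale}
For $0<\rho\le1\le\lambda$, $t>0$, $y\in C$ and $k\in[K]$,
\[
I_C(\rho\eps)\le\rho^2I_C(\eps),\qquad
\eps_C(\lambda t)\le\sqrt\lambda\,\eps_C(t),\qquad
\eps_C(t)\ge\pi_k(y)\min\big\{\tfrac12,\sqrt{t/N_k(y)}\big\}.
\]
\end{lemma}

\paragraph{Comparison}
A \emph{channel} $W=(W_1,\dots,W_K)$ is a list of distributions on a finite alphabet. Write $W^y=W_{y_1}\otimes\dots\otimes W_{y_N}$. For the alphabet $[K]^2$, put
\[
\gamma(W)=\sum_k\pi_k\big[W_k(\text{first entry is }k)-W_k(\text{second entry is }k)\big],\qquad \pi=\pi(y).
\]
If $W_k$ is the law of $(g(x),g'(x))$ under $p_k$, then $\gamma(W)=\risk(g')-\risk(g)$. Let $\Omega^\pm(\eps)$ be the convex hull of $\{W^y:y\in C,\ \pm\gamma(W)\ge\eps\}$. The \emph{comparison radius} is
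\begin{equation}\label{eq:omega}
\omega_C=\sup\big\{\eps:\ \TV(P^+,P^-)\le\tfrac34\text{ for some }P^\pm\in\Omega^\pm(\eps)\big\}.
\end{equation}
Perturbing the uniform channel shows that $\omega_C>0$. Neither \eqref{eq:I} nor \eqref{eq:omega} involves a feature space or a hypothesis class.

\subsection{Learning Procedure}
The following test takes the place of a URE.

\begin{lemma}[Zero-mean test]\label{lem:test}
Let $\theta\in(0,1]$ and $I_C(\eps)\ge t>0$. There is a set of ``alarm'' vectors in $\{-1,0,1\}^N$ with the following property. Let $y\in C$ and $\bar w\in[-\theta,\theta]^K$. Let $w_i\in\{-1,0,1\}$ be independent, with $\E w_i=\bar w_{y_i}$ and $\PP(w_i\ne0)\le\theta$.
\begin{enumerate}
\item[(i)] If $\|\bar w\|_\infty\le1/N$, then $\PP(\text{alarm})\le2K^2e^{-t/2}$.
\item[(ii)] If $\|\bar w\|_\pi\ge4\sqrt\theta\,\eps$, then $\PP(\text{no alarm})\le e^{-t/2}$.
\end{enumerate}
\end{lemma}

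Lemmas~\ref{lem:scale} and~\ref{lem:test} are proved in Appendix~\ref{app:tools}. The test gives neither the sign nor the size of a mean, so it cannot evaluate a classifier. It is useful because all vectors $v(f)$ lie in $\R^K$. Hence each function in a family differs from a combination of $K$ fixed members by a residual that has mean zero in every class, and the test can check such relations.

The learner splits the instances at random into three parts.
\begin{enumerate}
\item \emph{Cover.} On the first part, it writes each indicator $\one\{g=k\}$ as a sum of increasingly sparse increments.
\item \emph{Find relations.} On the second part, it finds $K$ anchor increments at each scale, and coefficients for all other increments, such that no residual raises an alarm. Classifiers with the same coefficients have nearly the same risk, so it keeps one from each group.
\item \emph{Compare.} On the third part, it runs a tournament among the remaining classifiers.
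\end{enumerate}

\subsection{Theoretical Analysis}
\begin{theorem}[Minimax risk under any constraint]\label{thm:main}
Let $L=\log(KN)$. For every $C$, $\pi$ and $d\ge1$,
\begin{equation}\label{eq:main}
\frac1{12}\max\{\eps_C(d),\omega_C\}\ \le\ \M(C,d)\ \le\ AK^3\Big(\sqrt{\log(e/\tau)}\;\eps_C(d+L)+L^2\,\omega_C\Big).
\end{equation}
For $\delta\le1/2$, the right side with $L=\log(KN/\delta)$ bounds the excess risk of the learner with probability at least $1-\delta$.

If $K=2$ and $\pi=(\frac12,\frac12)$, the lower bound holds with constant $1/21$ for every class of VC dimension $d\ge2$, even when the learner may return a classifier outside the class.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\medskip\noindent Remarks.
(i) Since $\tau\ge1/N$, Lemma~\ref{lem:scale} shows that the two sides of \eqref{eq:main} differ by a factor $O(K^3L^2)$. For fixed $K$ and $\tau$ and for $d\ge L$, the first term is within a constant of the lower bound.

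(ii) The second term is cheap to reduce. If $\pi$ is constant and $\ell$ instances of each class are labeled, the plug-in estimate of $\gamma(W)$ has variance at most $1/\ell$. Chebyshev's inequality then gives $\omega_C\le3/\sqrt\ell$, whatever $d$ is.

(iii) Up to a constant, no constraint is worth more than its number of bits in ordinary labels. If $K=2$ and $|C|\ge2^{N-b}$, then Lemma~\ref{lem:erasure} applied to the uniform law on $C$ gives $I_C(\eps)\le b\eps^2$ for $\eps\le1/2$. Hence $\M(C,d)\ge\frac1{12}\min\{\frac12,\sqrt{d/b}\}$.

\subsection{Random Supervision}
Some supervision only makes certain label vectors unlikely. Let the learner observe an annotation $s$, where the law of $(y,s)$ belongs to a known family $\Q$. Given $(y,s)$, the instances are generated as before. Examples are unlabeled pools of known prior, noisy labels, and hidden correspondences on any graph \cite{chen}. One can apply Theorem~\ref{thm:main} to a confidence set $C(s)$ for $y$. At high confidence, this loses only the factors already present in \eqref{eq:main}.

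\begin{theorem}[Confidence sets suffice]\label{thm:random}
Let $\pi$ be constant. Suppose every class of dimension at most $d$ has a learner whose excess risk is at most $\eps$ with probability at least $1-\delta$, for all laws in $\Q$ and all class-conditionals. Then there are sets $C(s)$ such that
\[
\PP\big(y\notin C(s)\big)\le10K^2(N+1)^{K^3}\delta
\]
under every law in $\Q$, and every nonempty $C(s)$ has $\eps_{C(s)}(d)\le30\eps$ and $\omega_{C(s)}\le2\eps$.
\end{theorem}

This is also proved in Appendix~\ref{app:main}.

\section{Applications}\label{sec:app}
Proofs for this section are in Appendix~\ref{app:app}.

\subsection{Overlapping and Hierarchical Counts}
\begin{corollary}[Counts of rank $r$]\label{cor:rank}
Let $K=2$, and let both classes occur in every $y\in C$. Suppose $C$ fixes the number of positives in each of $r$ subsets of $[N]$ whose indicator vectors are linearly independent. Then
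\[
\eps_C(d)\le A\tau^{-1}(d/r)^{1/4}\qquad(d\ge1).
\]
\end{corollary}

The subsets may have any sizes and overlaps, and their proportions may all coincide. The exponent is optimal, as disjoint tuples with equal counts show below.

\subsection{Independent Tuples}
A \emph{tuple scheme} consists of a length $n$, a finite set $\mathcal S$ of annotations, and a nonempty compact semialgebraic set $\Q$ of laws on $[K]^n\times\mathcal S$. Any polytope of laws is allowed. The learner receives $T$ independent tuples and their annotations, with labels drawn from an unknown $q\in\Q$. Fix a prior $\pi$ with positive entries, and let $\M_T(d)$ be the minimax excess risk. For nonempty $S\subseteq[n]$, the \emph{moments of order $|S|$} are
\[
\mu_{S,s}(q,v)=\E_q\Big[\one\{\text{annotation}=s\}\prod_{j\in S}v_{y_j}\Big].
\]
The \emph{order} $a$ of the scheme is the least $r$ such that, for every $q\in\Q$ and $v\ne0$, some moment of order at most $r$ is nonzero. Put $a=\infty$ if there is no such $r$, and read $1/\infty$ as $0$.

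\begin{theorem}[Rate of every tuple scheme]\label{thm:tuple}
There are a rational $\beta\ge0$ and constants $c,c'>0$, depending only on the scheme and $\pi$, such that for $T\ge2$ and $1\le d\le T$,
\[
c\Big[\Big(\frac dT\Big)^{\frac1{2a}}+T^{-\beta}\Big]\le\M_T(d)\le
c'\Big[\Big(\frac{d+\log T}T\Big)^{\frac1{2a}}+T^{-\beta}(\log T)^{2+\beta}\Big].
\]
In particular, $\M_T(d)\to0$ if and only if $a<\infty$ and $\beta>0$.
\end{theorem}

For a known law, $a=1$ says that the label distributions of single positions, given the annotation, span $\R^K$. This is the invertibility condition behind UREs.

\begin{corollary}[Explicit exponents]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[(i)] Let $K=2$ and $\Q=\{q\}$. Let $\alpha$ be the expected fraction of class $1$ in a tuple, and put $v=(1-\alpha,-\alpha)$. Then $a$ is the least order of a nonzero moment of $(q,v)$, and $\beta=1/(2b)$, where $b$ is the least odd such order.
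\item[(ii)] Let every tuple contain $m_k\ge1$ instances of class $k$, in random order. Then $a=2$. If the $2^K$ subset sums of $m_1,\dots,m_K$ are distinct, then $\beta=1/(4K-2)$. Otherwise $\beta=0$.
\item[(iii)] Let $K=2$, $1\le m<n$ and $\alpha=m/n$. Suppose all that is known is that the number of positives differs from $m$ by at most $\sigma^2$ in mean square. Then $a=2$ if $\sigma^2<n\alpha(1-\alpha)-\frac14$, and $a=\infty$ if $\sigma^2\ge n\alpha(1-\alpha)$.
\end{enumerate}
\end{corollary}

\noindent Takeaways.
To recover the setting of \cite{source}, append one instance from the unlabeled pool to each tuple. If the pool prior differs from $\alpha$, then $a=b=1$. If it equals $\alpha$, or if there is no pool, the rate is $(d/T)^{1/4}+T^{-1/6}$ up to logarithms, provided $\alpha\ne1/2$. Count errors leave the exponent of the first term unchanged until their mean square is within $1/4$ of the binomial variance.

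\section{Conclusion}\label{sec:concl}
The statistical value of a label constraint is determined, up to a factor $O(K^3\log^2(KN))$, by its detection radius and its comparison radius. The complexity of the hypothesis class enters only through the first. A single learner attains this value for every constraint, including those for which no URE exists.

Limitations and future work.
(i) The learner is not computationally efficient, and we report no experiments.
(ii) We do not know whether the logarithms in \eqref{eq:main} are needed.
(iii) Outside the balanced binary case, the lower bound concerns proper learners and the worst class of a given dimension.
(iv) As in \cite{source}, instances are independent given their labels. Tuples formed from the features are not covered.

\appendix
\section{Testing Lemmas}\label{app:tools}
Let $\mathsf N_\rho$ keep each coordinate of a sign vector with probability $\rho$ and otherwise replace it by a fair sign. Then $\mathsf N_\rho B_{y,v}=B_{y,\rho v}$. Let $\mathsf E_\theta$ keep each coordinate with probability $\theta$ and otherwise replace it by $0$. Both act independently on the coordinates.

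\begin{lemma}\label{lem:erasure}
For every law $P$ on $\{\pm1\}^N$ and $\theta\in(0,1]$,
\[
\KL(\mathsf N_{\sqrt\theta}P\|U)\le\KL(\mathsf E_\theta P\|\mathsf E_\theta U)\le\theta\,\KL(P\|U).
\]
\end{lemma}
\begin{proof}
A sign of mean $z$ has divergence $\phi(z)=\sum_{j\ge1}z^{2j}/(2j(2j-1))$ from a fair sign. This function is convex, and satisfies $\phi(z)\le z^2$ and $\phi(\sqrt\theta z)\le\theta\phi(z)$. Let $Z\sim P$.

For the first inequality, change noise to erasure one coordinate at a time. Let $z$ be the mean of $Z_i$ given the other outputs. By the chain rule, coordinate $i$ contributes $\E\phi(\sqrt\theta z)$ under noise and $\theta\E\phi(z)$ under erasure. The remaining term is unchanged.

For the second, condition on the set $S$ of kept coordinates. By Jensen's inequality the divergence is
\[
\sum_{i\in S}\E\phi\big(\E[Z_i\mid Z_j,\ j\in S,\ j<i]\big)\le\sum_{i\in S}\E\phi\big(\E[Z_i\mid Z_j,\ j<i]\big).
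\]
The average of the right side over $S$ is $\theta\KL(P\|U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The map $\mathsf N_\rho$ sends $\mathcal P_{kl}(\eps)$ into $\mathcal P_{kl}(\rho\eps)$. Lemma~\ref{lem:erasure} gives the first claim, and the second follows from it. For the third, take $v=ze_k$ with $0<z\le1/2$. Then $\pi_kv_k-\pi_lv_l=\pi_kz$ and $\KL(B_{y,v}\|U)\le N_k(y)z^2$.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $F$ be positive on $[-1,1]^N$ and affine in each variable. Let $w$ and $Z$ each have independent coordinates in $\{-1,0,1\}$, with $\E Z_i=\E w_i/4$ and $\PP(Z_i\ne0)\ge\PP(w_i\ne0)/4$. Then
\[
\E\big[1/F(w/4)\big]\le\exp\big(-\E\log F(Z)\big).
\]
\end{lemma}
\begin{proof}
We first prove the case $N=1$ for every positive concave $F$. Normalize $F(0)=1$, and put $b_\pm=F(\pm1)-1$ and $q_\pm=\PP(w=\pm1)$. Concavity gives $F(\pm1/4)\ge1+b_\pm/4$ and $b_++b_-\le0$. Hence $|b_\pm|<1$ and $\log(1+b_+)+\log(1+b_-)\le0$. The hypotheses say that $\PP(Z=\pm1)=q_\pm/4+r$ for some $r\ge0$.

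For $|b|<1$ we have $b/(1+b/4)\ge\log(1+b)$, because the difference vanishes at $0$ and its derivative has the sign of $b/2-b^2/16$. Using $\log z\le z-1$, we obtain
\[
\log\E\frac1{F(w/4)}\le-\sum_\pm\frac{q_\pm}4\,\frac{b_\pm}{1+b_\pm/4}
\le-\sum_\pm\Big(\frac{q_\pm}4+r\Big)\log(1+b_\pm)=-\E\log F(Z).
\]

For general $N$, let $\Gamma(z)=\exp\E\log F(z,Z_2,\dots,Z_N)$. This is a weighted geometric mean of positive affine functions, so it is concave. By induction, $\E[1/F(w/4)\mid w_1]\le1/\Gamma(w_1/4)$. Apply the case $N=1$ to $\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Consider each pair $k\ne l$ for which $\mathcal P=\mathcal P_{kl}(\eps/\sqrt\theta)$ is nonempty. Every $P\in\mathcal P$ has $\mathsf N_{\sqrt\theta}P\in\mathcal P_{kl}(\eps)$, so $\KL(\mathsf E_\theta P\|\mathsf E_\theta U)\ge t$ by Lemma~\ref{lem:erasure}. Let $P^*=\int B_{y',v'}\,d\nu(y',v')$ minimize this divergence over $\mathcal P$, and set
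\[
F_{kl}(z)=\int\prod_{i=1}^N\big(1+v'_{y'_i}z_i\big)\,d\nu(y',v').
\]
This function is positive on $[-1,1]^N$, and it is the density of $\mathsf E_\theta P^*$ with respect to $\mathsf E_\theta U$. The derivative of the divergence at $P^*$ towards any $P\in\mathcal P$ is nonnegative. That is,
\begin{equation}\label{eq:proj}
\E_{Z\sim\mathsf E_\theta P}\log F_{kl}(Z)\ge\KL(\mathsf E_\theta P^*\|\mathsf E_\theta U)\ge t.
\end{equation}
Raise an alarm when $F_{kl}(w/4)\ge e^{t/2}$ for one of these pairs.

In case (i), independence gives $\E F_{kl}(w/4)\le(1+\frac1{8N})^N\le2$. Markov's inequality and a union bound give the claim.

In case (ii), put $v=\bar w/(4\theta)$. Then $B_{y,v}\in\mathcal P_{kl}(\eps/\sqrt\theta)$ for some pair. The vector $Z\sim\mathsf E_\theta B_{y,v}$ satisfies the hypotheses of Lemma~\ref{lem:reverse}. By \eqref{eq:proj}, $\E[1/F_{kl}(w/4)]\le e^{-t}$, and Markov's inequality finishes the proof.
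\end{proof}

The functions tested on one part of the sample depend on the random split, and so does the performance of the test. The next lemma bounds the cost of this dependence.

\begin{lemma}[Data-dependent channels]\label{lem:transfer}
Let $\xi$ be a random element that determines $y$. Under $\PP_W$, let $w\sim W^y$ given $\xi$. For every event $E$ determined by $(\xi,w)$ and every set $\mathcal W$ of channels with an alphabet of size $h$,
\[
\E\sup_{W\in\mathcal W}\PP_W(E\mid\xi)\le(N+1)^{Kh}\sup_{W\in\mathcal W}\PP_W(E).
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $\mathcal W$ is closed. The probability $W^y(w)$ depends on $(y,w)$ only through the $Kh$ counts of class--symbol pairs. For each of the at most $(N+1)^{Kh}$ arrays of counts, choose a maximizing channel in $\mathcal W$. Then $\sup_W\PP_W(E\mid\xi)$ is at most the sum of $\PP_W(E\mid\xi)$ over the chosen channels. Take expectations.
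\end{proof}

\begin{lemma}[Amplified comparison]\label{lem:vote}
Place each index independently in block $j\in[M]$ with probability $\theta=1/(3M)$, and in no block with probability $2/3$. There is a rule that reads $w\sim W^y$ only on the blocks and returns the sign of $\gamma(W)$ with error probability at most $e^{-M/32}$, whenever $y\in C$ and $|\gamma(W)|\ge6M\omega_C$.
\end{lemma}
\begin{proof}
Swapping the two entries of each symbol exchanges $\Omega^+$ and $\Omega^-$. If $\Omega^\pm(2\omega_C)$ are empty, there is nothing to prove. Otherwise, by \eqref{eq:omega} and the minimax theorem, some $[0,1]$-valued function $\psi$ has mean at least $3/4$ on $\Omega^+(2\omega_C)$ and at most $1/4$ on $\Omega^-(2\omega_C)$.

Let $w^j$ agree with $w$ on block $j$ and equal $(1,1)$ elsewhere. Its law is $\widetilde W^y$ for a channel with $\gamma(\widetilde W)=\theta\gamma(W)$. The rule compares $M^{-1}\sum_j\psi(w^j)$ with $1/2$.

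Let $\zeta_i$ record the block and the symbol of index $i$, and be blank if $i$ is in no block. The law $P$ of $\zeta$ is a product. For any law $Q$ of $\zeta$, let $Q^j$ be its image when all entries outside block $j$ are made blank. We claim that
\begin{equation}\label{eq:subadd}
\sum_{j=1}^M\KL(Q^j\|P^j)\le4\,\KL(Q\|P).
\end{equation}
Consider first a single index. Let $q_j$ be the $Q$-probability of block $j$, let $c_j$ be the conditional divergence of the symbol given that block, and put $\Psi(z)=z\log z-z+1\ge0$. Then
\begin{align*}
\KL(Q\|P)&\ge\sum_j\big[\theta\Psi(q_j/\theta)+q_jc_j\big],\\
\KL(Q^j\|P^j)&=\theta\Psi(q_j/\theta)+q_jc_j+(1-\theta)\Psi\Big(\frac{1-q_j}{1-\theta}\Big).
\end{align*}
Since $\Psi(z)\le(z-1)^2$, the last term is at most $\frac32(q_j-\theta)^2$. Also $\theta\Psi(q/\theta)\ge\frac12(q-\theta)^2$ on $[0,1]$, because the left side has a double zero at $\theta$ and second derivative $1/q$. This proves \eqref{eq:subadd} for one index. For $N$ indices, expand each $\KL(Q^j\|P^j)$ by the chain rule. By convexity, its $i$th term can only increase if we condition on all of $\zeta_1,\dots,\zeta_{i-1}$. Apply the one-index inequality under this conditioning and sum over $i$.

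Now let $Q$ be $P$ conditioned on an error. The means of $M^{-1}\sum_j\psi(w^j)$ under $Q$ and $P$ differ by at least $1/4$. By the Pinsker and Jensen inequalities, the left side of \eqref{eq:subadd} is at least $M/8$. The right side equals $4\log(1/P(\text{error}))$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:random}}\label{app:main}
\subsection{Upper bound}
We use three standard facts about a family of sets of VC dimension at most $d$.
\begin{itemize}
\item For any probability measure and $\eta\le1$, it contains an $\eta$-cover in $L^1$ of size at most $e(d+1)(2e/\eta)^d$ \cite{haussler}.
\item It has at most $(eN/D)^D$ traces on $N$ points when $d\le D\le N$.
\item With probability $1-\delta$, its empirical probabilities on $N$ i.i.d.\ points are uniformly within $A\sqrt{(d+\log(1/\delta))/N}$ of the true ones. The same holds for symmetric differences of its members, which have VC dimension $O(d)$ \cite{devroye}.
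\end{itemize}

Fix $y\in C$, and put
\[
L=\log(KN/\delta),\qquad D=d+L,\qquad D_j=D\big(j+\log(e/\tau)\big).
\]
Let $J\ge0$ be the least integer with $4^J\ge\tau N/D$. Assign each index independently and uniformly to one of $S_1,S_2,S_3$.

If a class $k$ is absent from $y$, replace $p_k$ in the analysis by the distribution of a class that is present. This does not change the law of the data. By Lemma~\ref{lem:scale}, $\pi_k\le2\eps_C(D)$, so excess risks change by at most $4K\eps_C(D)$.

\paragraph{Step 1: cover}
Let $\mathcal F_c=\{\one\{g=c\}:g\in\G\}$ for $c\in[K]$. Let $h(f,f')$ be the number of $i\in S_1$ with $f(x_i)\ne f'(x_i)$. Within one class, the pairs $(x_i,\one\{i\in S_1\})$ are i.i.d. Hence, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:vc}
p_k(f\ne f')\le\frac{3h(f,f')}{N_k}+A_0\sqrt{\frac D{N_k}}
\end{equation}
for all present classes $k$, all $c$, and all $f,f'\in\mathcal F_c$. Here $A_0$ is absolute.

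For $j<J$, take a smallest cover of $\mathcal F_c$ by its own members at $h$-distance $\tau N2^{-j}$. For $j=J$, take one member for each trace on $S_1$. Let $f^j$ be a nearest member to $f$ at level $j$. Put $f^{-1}=0$ and $\Delta_jf=f^j-f^{j-1}$, and let $\mathcal D_j$ be the set of these increments over all $c$ and $f\in\mathcal F_c$.

The first two facts and $N/D\le4^J/\tau$ give $\log|\mathcal D_j|\le AD_j$ for every sample. (If $N<D$, bound the number of traces by $2^N$.) For $j<J$ we have $\sqrt{D/(\tau N)}<2^{-j}$. So \eqref{eq:vc} gives, for all $k$ and $j\le J$,
\begin{equation}\label{eq:sparse}
\E_{p_k}|\Delta_jf|\le\theta_j:=\min\{1,\,4(3+A_0)2^{-j}\}.
\end{equation}
By \eqref{eq:vc} and Lemma~\ref{lem:scale}, the remainder satisfies
\begin{equation}\label{eq:rem}
\|v(f-f^J)\|_\pi\le2\max_k\pi_k\min\big\{1,A_0\sqrt{D/N_k}\big\}\le A\eps_C(D).
\end{equation}

\paragraph{Step 2: find relations}
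Let $t_j=A_1KD_j$ for a large absolute constant $A_1$. Put $\eps_j=2\eps_C(t_j)$, so that $I_C(\eps_j)>t_j$. Let $\Lambda$ be the grid of spacing $1/N$ in $[-1,1]^K$. A \emph{residual} at level $j$ is a function
\[
u=\frac1{K+1}\Big(\Delta-\sum_{l=1}^K\lambda_l\Delta^{(l)}\Big),\qquad
\Delta,\Delta^{(1)},\dots,\Delta^{(K)}\in\mathcal D_j,\quad\lambda\in\Lambda.
\]
It satisfies $|u|\le1$, and $\E_{p_k}|u|\le\theta_j$ by \eqref{eq:sparse}. For $i\in S_2$, let $w_i$ be the sign of $u(x_i)$ with probability $|u(x_i)|$, and $0$ otherwise. Put zeros outside $S_2$, and run the test of Lemma~\ref{lem:test} with parameters $(\theta_j,\eps_j,t_j)$. Call the outcome wrong if
\begin{itemize}
\item there is an alarm and $\|v(u)\|_\infty\le1/N$, or
\item there is no alarm and $\|v(u)\|_\pi\ge12\sqrt{\theta_j}\,\eps_j$.
\end{itemize}

For a function $u$ fixed in advance with these bounds, the input to the test has independent coordinates with $\bar w=v(u)/3$. So Lemma~\ref{lem:test} bounds both kinds of error. For the actual residuals, condition on the split and on the instances in $S_1$. Each residual then defines a fixed channel with three symbols, and the instances in $S_2$ keep their original distributions. Apply Lemma~\ref{lem:transfer}, with $\xi$ the split, once for each kind of error. The probability that \eqref{eq:vc} holds and some outcome is wrong is at most
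\[
\sum_{j=0}^J|\mathcal D_j|^{K+1}(2N+1)^K\cdot(N+1)^{3K}\cdot3K^2e^{-t_j/2}\le\sum_{j\ge0}e^{-KD_j}\le\delta/3,
\]
where $|\mathcal D_j|$ stands for its deterministic bound $e^{AD_j}$. Assume from now on that \eqref{eq:vc} holds and no outcome is wrong.

At each level, the learner picks anchors $\Delta^{(1)},\dots,\Delta^{(K)}$ and a map $\lambda:\mathcal D_j\to\Lambda$ such that none of the corresponding residuals raises an alarm. Such a choice exists. Indeed, among the vectors $v(\Delta)$ take a basis of their span with the largest absolute determinant. By Cramer's rule, every $v(\Delta)$ has coefficients in $[-1,1]$ in this basis. Pad to $K$ anchors with zero coefficients, and round to $\Lambda$. Each residual then has $\|v(u)\|_\infty\le1/N$.

Whichever valid choice the learner makes, every $\Delta\in\mathcal D_j$ satisfies
\begin{equation}\label{eq:res}
\Big\|v(\Delta)-\sum_l\lambda_l(\Delta)\,v(\Delta^{(l)})\Big\|_\pi\le\eta_j:=12(K+1)\sqrt{\theta_j}\,\eps_j.
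\end{equation}
Lemma~\ref{lem:scale} gives $\eps_j\le A\sqrt{K(j+\log(e/\tau))}\,\eps_C(D)$. Since $\theta_j$ decays geometrically,
\[
\sum_j\eta_j\le\eta:=AK^{3/2}\sqrt{\log(e/\tau)}\;\eps_C(D).
\]

The \emph{signature} of $g$ is the array of vectors $\lambda(\Delta_j\one\{g=c\})$ over $j\le J$ and $c\in[K]$. The learner keeps one classifier for each signature that occurs. The resulting list has at most $(2N+1)^{K^2(J+1)}\le e^{AK^2L^2}$ members.

Let $g$ and $g'$ have the same signature, and put $\varphi_c=\one\{g=c\}-\one\{g'=c\}$. Expand both indicators into increments and remainders. The anchor terms cancel, so \eqref{eq:rem} and \eqref{eq:res} give $\|v(\varphi_c)\|_\pi\le A\eta$. Since $\sum_c\varphi_c=0$,
\[
\risk(g')-\risk(g)=\sum_c\pi_cv_c(\varphi_c)=\sum_c\big[\pi_cv_c(\varphi_c)-\pi_1v_1(\varphi_c)\big]\le AK\eta.
\]
Thus the best member of the list has excess risk at most $AK\eta$.

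\paragraph{Step 3: compare}
Assign the indices of $S_3$ independently and uniformly to $M=\lceil A_2K^3L^2\rceil$ blocks. For each pair in the list, apply Lemma~\ref{lem:vote} to $w_i=(g(x_i),g'(x_i))$ to name a winner. The list is fixed once we condition on the split and on Steps 1 and 2. By Lemma~\ref{lem:transfer}, the probability that some pair with risk difference at least $6M\omega_C$ is misjudged is at most
\[
e^{AK^2L^2}\cdot2(N+1)^{K^3}e^{-M/32}\le\delta/3
\]
for a large absolute constant $A_2$.

Return a classifier with the most wins. For every other member, it beats either that member or a classifier that beats it, since otherwise that member would have more wins. With probability at least $1-\delta$, its excess risk is therefore at most $AK\eta+12M\omega_C$, as claimed. For the bound in expectation take $\delta=1/(2N)$, which is at most $K\eps_C(1)$ by Lemma~\ref{lem:scale}. \qed

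\subsection{Lower bounds}\label{app:lower}
We allow an observed annotation $s$, for later use.

\paragraph{Detection}
Fix $k\ne l$. Let $(y,v,s)$ have any joint law with $\pi_kv_k-\pi_lv_l\ge\eps$, let $Z\sim B_{y,v}$ given $(y,v,s)$, and put $\kappa=\E_s\KL(\mathrm{law}(Z\mid s)\|U)$. Let $\sigma\in\{\pm1\}^d$ be uniform and independent of these. On $\mathcal X=[d]\times\{\pm1\}$ define
\[
p_c(j,z)=\frac{1+z\sigma_jv_c}{2d},\qquad
g_\eta(j,z)=\begin{cases}k,&z=\eta_j,\\ l,&z\ne\eta_j,\end{cases}\qquad\eta\in\{\pm1\}^d.
\]
This class has dimension at most $d$, and
\begin{equation}\label{eq:excess}
\risk(g_\eta)-\risk(g_\sigma)=\frac{\pi_kv_k-\pi_lv_l}2\Big(1-\frac{\langle\sigma,\eta\rangle}d\Big).
\end{equation}
The data can be generated as $x_i=(j_i,\sigma_{j_i}Z_i)$ with independent uniform $j_i$. Given $(\sigma,s)$, their divergence from the uniform law on $\mathcal X^N$ has mean $\kappa$. So the mutual information between $\sigma$ and $(x,s)$ is at most $\kappa$. The $\sigma_j$ are independent, so their individual mutual informations with $(x,s)$ sum to at most $\kappa$. By the Pinsker and Cauchy--Schwarz inequalities, every estimate $\hat\eta\in[-1,1]^d$ satisfies
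\begin{equation}\label{eq:assouad}
\E\langle\sigma,\hat\eta\rangle/d\le\sqrt{2\kappa/d}.
\end{equation}
If $\kappa\le d/9$, the expected excess risk is thus at least $\eps/4$. For $\eps'<\eps_C(d)$, Lemma~\ref{lem:scale} gives $I_C(\eps'/3)\le d/9$. Drawing $(y,v)$ from the minimizing mixture proves $\M(C,d)\ge\eps_C(d)/12$.

\paragraph{Comparison}
Take $\mathcal X=[K]^2$ and $p_k=W_k$, and let $\G$ consist of the two coordinate maps. For $\eps<\omega_C$, choose $P^\pm\in\Omega^\pm(\eps)$ with $\TV(P^+,P^-)\le3/4$. A wrong choice costs at least $\eps$. Averaged over the two mixtures, the excess risk is at least $\eps(1-\frac34)/2=\eps/8$.

\paragraph{Every class in the balanced binary case}
Place the detection construction, with $\lfloor d/2\rfloor$ in place of $d$, on a shattered set. For an arbitrary classifier $\hat g$, put $\hat\eta_j=\one\{\hat g(j,1)=k\}-\one\{\hat g(j,-1)=k\}$. Since $\pi_k=\pi_l$, formula \eqref{eq:excess} holds for $\hat g$ with this $\hat\eta$. The resulting bound is $\eps_C(\lfloor d/2\rfloor)/12\ge\eps_C(d)/21$, by Lemma~\ref{lem:scale}.

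For the comparison bound, map the symbol $(1,2)$ to $+1$, the symbol $(2,1)$ to $-1$, and the other symbols to a fair sign. This does not increase total variation. The class means $v$ of the sign satisfy $\pi_1v_1-\pi_2v_2=\gamma(W)$. Identify the two signs with two shattered points. The excess risk is then $(|\gamma|-\gamma\hat\eta)/2$, whose average over the two mixtures is again at least $\eps/8$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}
Run the assumed learners on the two constructions above. We define $K(K-1)+2\le K^2$ failure events, each with its own set of channels.
\begin{itemize}
\item For each $k\ne l$, take the event $\langle\sigma,\hat\eta\rangle<4d/5$ and the sign channels with $v\in[-\frac12,\frac12]^K$ and $\pi_kv_k-\pi_lv_l\ge10\eps$.
\item For each choice of sign, take the channels with $\pm\gamma(W)\ge2\eps$ and the event that the worse coordinate map is returned.
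\end{itemize}
Each event forces excess risk above $\eps$, so it has probability at most $\delta$ under each of its channels.

Let $C(s)$ consist of those $y$ for which all these probabilities, given $(y,s)$, are at most $1/10$. This set does not depend on the law in $\Q$. Apply Lemma~\ref{lem:transfer}, with $\xi$ consisting of $y$, $s$, $\sigma$, the $j_i$ and the learner's randomness. Markov's inequality then gives the stated coverage.

Fix $s$ with $C(s)$ nonempty. Under any mixture defining $I_{C(s)}(10\eps)$, we have $\E\langle\sigma,\hat\eta\rangle/d\ge0.9\cdot0.8-0.1>1/2$. By \eqref{eq:assouad}, $I_{C(s)}(10\eps)>d/9$, and Lemma~\ref{lem:scale} gives $\eps_{C(s)}(d)\le30\eps$. The learner for the second construction separates $\Omega^+(2\eps)$ from $\Omega^-(2\eps)$ by at least $0.8$ in total variation, so $\omega_{C(s)}\le2\eps$. \qed

\section{Proofs for Section~\ref{sec:app}}\label{app:app}
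We bound $I_C$ from below by the variational inequality
\begin{equation}\label{eq:dv}
\KL(P\|U)\ge\E_P\Phi-\log\E_Ue^{\Phi}.
\end{equation}
The first term is linear in $P$, so it suffices to bound it for each $B_{y,v}$.

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
We may assume $r\ge4$. In the span of the $r$ indicator vectors, take the subspace orthogonal to the indicator vectors of both classes. The counts are fixed, so this subspace is the same for all $y\in C$. Let $\Pi$ be its orthogonal projection and $r'\ge r-2$ its dimension. Put
\[
X_1=\sum_iZ_i,\qquad X_2=-\sum_{i\ne j}\Pi_{ij}Z_iZ_j,\qquad\eta=\tau\eps/2,
\]
where $\eps\le1/2$. Consider $B_{y,v}$ with $\|v\|_\infty\ge\eps$. The projection $\Pi$ annihilates $(v_{y_i})_i$, so $\E X_2=\sum_i\Pi_{ii}v_{y_i}^2$. If both $|v_k|\ge\eta$, then $\E X_2\ge r'\eta^2$. Otherwise $|\E X_1|\ge\tau N\eps-N\eta=N\eta$.

Under $U$ we have $\log\E e^{\lambda X_1}\le\lambda^2N/2$. The matrix of $X_2$ has zero diagonal, operator norm at most $1$ and squared Frobenius norm at most $r'$. So the Hanson--Wright inequality \cite{rudelson} gives $\log\E e^{\lambda X_2}\le A_3\lambda^2r'$ for $0\le\lambda\le1/A_3$, with $A_3\ge1$ absolute. Apply \eqref{eq:dv} to
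\[
\Phi=\frac{\eta^2}{2A_3}\max\Big\{X_2,\ \frac{r'\eta}N|X_1|\Big\}.
\]
This gives $I_C(\eps)\ge r'\eta^4/(4A_3)-\log3$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuple}]
Implicit constants depend on the scheme and $\pi$. Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Let $qW$ be the joint law of the annotation and the $n$ channel outputs of one tuple. Define
\[
\chi(\delta)=\sup\big\{\eps:\ H(qW,q'W')\le\delta\text{ for some }q,q'\in\Q,\ \gamma(W)\ge\eps,\ \gamma(W')\le-\eps\big\}.
\]
For $\delta>0$ this function is positive, bounded and nondecreasing. It is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function is asymptotic at $0$ to a multiple of a rational power \cite{bochnak}. Define $\beta\ge0$ by $\chi(\delta)\asymp\delta^{2\beta}$.

\emph{Lower bound.} Two laws at distance $H\le1/(2\sqrt T)$ have $T$-fold products within total variation $1/2$. The comparison construction therefore gives $\M_T(d)\gtrsim T^{-\beta}$.

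Next choose $q\in\Q$ and $\|v\|_\infty=1$ such that all moments of order below $a$ vanish. If $a=1$, take $v=e_1$. If $a>1$, then $\E_qv_{y_1}=0$. In both cases $\|v\|_\pi>0$. Use the detection construction with $zv$ in place of $v$, where $0<z\le1/2$. Bounding $\KL$ by the chi-square divergence and using Parseval's identity gives
\[
\kappa\le T\,\E_s\sum_{S\ne\emptyset}\Big(\E\Big[\prod_{j\in S}Z_j\Bigm|s\Big]\Big)^2\le T2^nz^{2a},
\]
and $\kappa=0$ if $a=\infty$. Choosing $z\asymp(d/T)^{1/(2a)}$ with $\kappa\le d/9$ gives the other term.

\emph{Upper bound.} We may assume that $a<\infty$ and that $T$ is large. Given the annotations, let $C$ consist of the label arrays whose empirical law $\hat q$ is within $H$-distance $\rho=c_1\sqrt{(\log T)/T}$ of $\Q$. For large $c_1$, the method of types and $H^2\le\KL$ show that $C$ contains the true labels with probability at least $1-1/T$. We apply Theorem~\ref{thm:main} to $C$.

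By compactness there is $c_2>0$ such that, for large $T$, every such $\hat q$ and every $\|v\|_\infty=1$ have a moment of order at most $a$ with absolute value at least $c_2$. Taking $v=e_k$ gives $\tau\ge c_2/n$. By homogeneity, some such moment is at least $c_2\eps^a$ in absolute value when $\eps\le\|v\|_\infty\le1$. In \eqref{eq:dv} take
\[
\Phi=c_2\eps^a\max_{S\ne\emptyset,\,s}\Big|\sum_{t=1}^T\one\{s_t=s\}\prod_{j\in S}Z_{tj}\Big|.
\]
Under $U$, each sum consists of at most $T$ independent fair signs. Hence $I_C(\eps)\ge c_2^2T\eps^{2a}/2-\log(2^{n+1}|\mathcal S|)$, and $\eps_C(t)\lesssim(t/T)^{1/(2a)}$ for $t\ge1$.

Under $W^y$, the empirical law of the $T$ output tuples and annotations has mean $\hat qW$. Each entry has variance at most its mean divided by $T$. So its expected squared $H$-distance from $\hat qW$ is $O(1/T)$. By Markov's inequality and data processing, with probability at least $0.9$ it lies within $2\rho$ of $qW$ for some $q\in\Q$. For $\eps>\chi(4\rho)$, the $2\rho$-neighborhoods of $\{qW:\gamma(W)\ge\eps\}$ and $\{qW:\gamma(W)\le-\eps\}$ are disjoint. Thus $\omega_C\le\chi(4\rho)\lesssim((\log T)/T)^\beta$.
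\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We start with a common lower bound on $\chi$. Suppose $\pi_kv_k>\pi_lv_l$, and let $W^v_c$ put masses $(1\pm v_c)/2$ on $(k,l)$ and $(l,k)$. Then $\gamma(W^v)=\pi_kv_k-\pi_lv_l$. The Fourier expansions of $qW^{zv}$ and $qW^{-zv}$ differ only in odd orders. So if all odd moments of $(q,v)$ of order below $b$ vanish, these laws are at distance $O(z^b)$ for small $z$. Hence
\begin{equation}\label{eq:odd}
\chi(\delta)\gtrsim\delta^{1/b}.
\end{equation}
If all odd moments vanish, the laws coincide and $\beta=0$. For upper bounds on $\chi$ it suffices to bound $W-W'$, since $\gamma$ is linear. Assume $H(qW,qW')\le\delta$, fix an output symbol $o$, and write $\theta_k=W_k(o)$ and $\theta'_k=W'_k(o)$.

(i) If all first-order moments of a vector vanish, averaging over positions shows that it is a multiple of $v=(1-\alpha,-\alpha)$. This identifies $a$.

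The mean frequency $\bar\theta=\alpha\theta_1+(1-\alpha)\theta_2$ of $o$ differs by $O(\delta)$ between the two channels. Also,
\[
\E\Big[\one\{\text{annotation}=s\}\prod_{j\in S}\big(\one\{w_j=o\}-\bar\theta\big)\Big]=\mu_{S,s}(q,v)\,(\theta_1-\theta_2)^{|S|}.
\]
So $(\theta_1-\theta_2)^b$ differs by $O(\delta)$. Since $b$ is odd, $\theta_1-\theta_2$ differs by $O(\delta^{1/b})$, and hence so does each $\theta_k$. This matches \eqref{eq:odd}.

(ii) The moment of order $r$ is a positive multiple of the $r$th elementary symmetric polynomial of the multiset containing each $v_k$ exactly $m_k$ times. The first moment can vanish for $v\ne0$. If the first two vanish, then $\sum_km_kv_k^2=0$. Hence $a=2$.

If two subset sums agree, then two disjoint nonempty sets of classes have equal total count. Let $v$ be $1$ on one set, $-1$ on the other and $0$ elsewhere. The multiset is symmetric, so all odd moments vanish and $\beta=0$.

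In general, the Borsuk--Ulam theorem gives $v\ne0$ with $\sum_km_kv_k^r=0$ for $r=1,3,\dots,2K-3$. This $v$ has entries of both signs. By Newton's identities, $v$ and $-v$ have equal moments up to order $2K-2$. So \eqref{eq:odd} holds with $b=2K-1$.

Conversely, the probability that $r$ given positions all show $o$ is the moment of order $r$ of $\theta$. By Newton's identities, the measures $\sum_k\frac{m_k}n\delta_{\theta_k}$ and $\sum_k\frac{m_k}n\delta_{\theta'_k}$ have their first $2K-1$ power moments within $O(\delta)$. Two $K$-atomic measures on $[-1,1]$ with this property have distribution functions at $L^1$ distance $O(\delta^{1/(2K-1)})$ \cite[Proposition~1]{wuyang}. Between $\theta_k$ and $\theta'_k$, the two distribution functions are sums of $m_l/n$ over different subsets. If the subset sums are distinct, they differ there by at least $1/n$. Hence $|\theta_k-\theta'_k|=O(\delta^{1/(2K-1)})$.

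(iii) The law with exactly $m$ positives in random order belongs to $\Q$, so $a\ge2$. Suppose the moments of orders one and two vanish for some $q\in\Q$ and $v\ne0$. Then all positions are positive with one probability $p$, and they are pairwise uncorrelated. Minimizing over $p$,
\[
\sigma^2\ge np(1-p)+n^2(p-\alpha)^2\ge n\alpha(1-\alpha)-\frac{n(1-2\alpha)^2}{4(n-1)}\ge n\alpha(1-\alpha)-\frac14,
\]
where the last step uses $|1-2\alpha|\le1-2/n$. This proves the first claim. If $\sigma^2\ge n\alpha(1-\alpha)$, then $\Q$ contains the i.i.d.\ law with positive rate $\alpha$. Under that law, all moments of $(1-\alpha,-\alpha)$ vanish.
\end{proof}

\end{document}
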